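\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}[theorem]{Remark}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Cci}{\mathcal{C}^d_{\mathrm{ci}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[Conditionally increasing copulas and conditional dependence]{On convergence of Markov kernels of conditionally increasing copulas, and estimating and testing conditional dependence}
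\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For Archimedean copulas, uniform convergence forces the conditional distributions to converge. We show that conditional increasingness has the same effect, in every dimension and also for singular copulas, and we work out the statistical consequences. Consider two responses and $\ell$ covariates with unknown continuous marginals and a conditionally increasing copula. Our main result assumes that the copula has a density between $1/M$ and $M$ for a given $M>1$. It says that the smallest mean conditional dependence that $n$ observations can distinguish from conditional independence has exact order $n^{-1/2}$ for $\ell\le2$ and $n^{-(2\ell+1)/(\ell(\ell+2))}$ for $\ell\ge3$. No smoothness is assumed, and the rate is attained by a rank test. Without assuming a density at all, we estimate the $L^1$-distance to conditional independence and the Azadkia--Chatterjee coefficient at rate $n^{-1/\max(2,\ell)}$. This exponent is optimal, even under the density bounds.
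\end{abstract}

\maketitle

\section{Introduction}

Conditional distributions are unstable: copulas that are uniformly close may have entirely different Markov kernels. As a result, the usual measures of directed dependence are discontinuous (\cite{AF,BD}), and conditional independence cannot be tested without restricting the model (\cite{SP}). Archimedean copulas are a known exception. Building on \cite{KFT,KDT}, Kasper \cite{Kasper} proved that in this class uniform convergence implies weak convergence of almost all Markov kernels and, for strict generators, convergence of the conditional copulas $C^\x$. He proposed to quantify conditional dependence by $\zeta_1^\x(C)=\zeta_1(C^\x)$, where $\zeta_1$ is the dependence measure studied in \cite{GJT}, and he observed that conditional increasingness passes from an Archimedean copula to its conditional copulas. His arguments rely on the copula being given by one univariate function. This leaves open whether a qualitative assumption can replace the generator, and how much conditional dependence a sample can then reveal.

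We drop the generator and keep only conditional increasingness. The resulting class contains the copulas with a positive MTP$_2$ density and the Archimedean copulas with completely monotone generator (see \cite{MS}), though not every Archimedean copula. It also contains singular copulas. We first show that in this class uniform convergence implies weak convergence of almost all Markov kernels, for any number $\ell$ of conditioning coordinates, and we prove an integrated bound with the optimal H\"older exponent $1/(\ell+1)$.

Our main result, Theorem \ref{th:test}, concerns two responses and $\ell$ covariates whose copula is conditionally increasing and has a density between $1/M$ and $M$. The minimax rate for testing conditional independence against alternatives separated in the mean of $\zeta_1^\x$ is, up to constant factors,
\begin{equation}\label{eq:rate}
r_n=\begin{cases} n^{-1/2} & \text{if } \ell\le 2,\\[2pt] n^{-\frac{2\ell+1}{\ell(\ell+2)}} & \text{if } \ell\ge3.\end{cases}
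\end{equation}
For three covariates, for instance, $r_n=n^{-7/15}$. We also show that the $L^1$-distance to conditional independence and the coefficient $\xi$ of Azadkia and Chatterjee \cite{AC} can be estimated at rate $n^{-1/\max(2,\ell)}$, uniformly over all conditionally increasing copulas. This exponent cannot be improved even under the density bounds. Under these bounds, therefore, both problems admit the parametric rate exactly when $\ell\le2$, and for $\ell\ge3$ testing is strictly easier than estimation.

For regression functions of H\"older smoothness $\varsigma$, the familiar exponent for functionals like the mean conditional covariance is $4\varsigma/(4\varsigma+\ell)$ (\cite{RLTV,RTLV}). Monotone functions have smoothness $1/2$ in $L^2$, which suggests $2/(\ell+2)$. The correct exponent is larger because a monotone function can be rough only near a thin layer, and the data locate this layer up to a distance $n^{-1/\ell}$. Our test first locates the layer and then compares pairs of observations at a much finer scale. The lower bound hides the layer at the first scale and the dependence at the second.

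For one covariate and one response, convergence of conditional distributions under stochastic monotonicity is due to Siburg and Strothmann \cite{SS} and to D\"umbgen and M\"osching \cite{DM}; see \cite{AF} for consequences for $\xi$. Closedness of the conditionally increasing laws under weak convergence was proved in \cite{CMS}. Neykov, Balakrishnan and Wasserman \cite{NBW} obtained minimax rates for testing conditional independence under smoothness assumptions. Closest to our setting, Hore, Soloff, Barber and Samworth \cite{HSBS} constructed a test that is valid as soon as one response is stochastically increasing in the covariate, and analysed its power. Their null hypothesis is larger than ours. To our knowledge, the minimax rate under monotonicity in several covariates was not known. Several of our tools are established: statistics based on close pairs (\cite{RLTV,SGWH,AC}), adaptive dyadic partitions (\cite{BS}), perturbations along an antichain (\cite{HWCS}), random signs on small cubes (\cite{RTLV}) and priors with matching moments (\cite{LNS}).

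Section \ref{sec:not} fixes notation. Section \ref{sec:kernels} contains the basic facts about the Markov kernels and a family of examples that supplies all our lower bounds. Section \ref{sec:conv} treats convergence, Section \ref{sec:est} estimation, and Section \ref{sec:test} testing.

\section{Notation and preliminaries}\label{sec:not}

We write $\I=[0,1]$, $\one=(1,\ldots,1)$, $\lambda$ for Lebesgue measure in any dimension, and $d_\infty$ for the uniform distance of copulas. Vectors are ordered coordinatewise, and `increasing' means non-decreasing. Let $1\le\ell<d$, and let $(\X,\Y)$ have the $d$-dimensional copula $C$ as its distribution function, where $\X$ consists of the first $\ell$ coordinates. The law of $(\X,\Y)$ is $\mu_C$ and the law of $\X$ is $\nu_C$. An \emph{$\ell$-Markov kernel} $K_C$ is a regular conditional distribution of $\Y$ given $\X$. The marginal distribution functions of $K_C(\x,\cdot)$ are denoted by $F_j^\x$. If they are continuous, the copula of $K_C(\x,\cdot)$ is unique and is called the \emph{conditional copula} $C^\x$.

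A kernel $K$ is \emph{monotone} if $\x\mapsto\int g(\y)K(\x,\mathrm{d}\y)$ is increasing for every bounded increasing Borel function $g$. A random vector $\Z$ in $\I^d$ is \emph{conditionally increasing} if, for every set $J$ of coordinates and every $i\notin J$, the conditional distribution of $Z_i$ given $\Z_J$ has a monotone version. This property passes to subvectors. Composing such versions and integrating out one coordinate at a time shows that the conditional distribution of any subvector given a disjoint one has a monotone version. In particular,
\begin{equation}\label{eq:comp}
\E[g(\Z)\mid \Z_J]\ \text{ has an increasing version for bounded increasing Borel } g.
\end{equation}
The class of conditionally increasing copulas is $\Cci$. For $M>1$, the subclass $\Cci(M)$ consists of those having a density with values in $[1/M,M]$. For $C\in\Cci$ we always take for $K_C$ a composition of monotone versions of the laws of $Y_j$ given $(\X,Y_1,\ldots,Y_{j-1})$. Any such choice will do.

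For $d=\ell+2$ we consider the functionals
\begin{align*}
\Delta(C)&=\int_{\I^\ell}\int_{\I^2}\big|K_C(\x,[\zero,\y])-F_1^\x(y_1)F_2^\x(y_2)\big|\dd\y\dd\nu_C(\x),\\
\xi(C)&=6\int_\I\Var\big(F_1^\X(y)\big)\dd y=1-6\,\E\int_\I F_1^\X(y)\big(1-F_1^\X(y)\big)\dd y .
\end{align*}
Thus $\Delta(C)=0$ exactly when $Y_1$ and $Y_2$ are conditionally independent given $\X$, and $\xi(C)$ is the Azadkia--Chatterjee coefficient of $Y_1$ on $\X$. If the conditional copulas are unique, we put, following \cite{Kasper},
\[
\zeta_1^\x(C)=3\int_{\I^2}|\partial_1C^\x(s,t)-t|\dd s\dd t,\qquad\text{and}\qquad \bar\zeta_1(C)=\int_{\I^\ell}\zeta_1^\x(C)\dd\nu_C(\x).
\]

Functions on $\I^\ell$ are extended to $\mathbb{R}^\ell$ by projecting each coordinate onto $\I$. For an increasing function $h$ and a box $Q$, let $\osc_Qh$ be the value of $h$ at the upper corner of $Q$ minus its value at the lower corner. A \emph{grid of order $N$} on a box $P$ arises by cutting each side into $N$ intervals, which we take open on the left. The grid on $\I^\ell$ consisting of cubes of side $s$ is $\mathcal{D}_s$. Boxes of a grid whose index vectors differ by multiples of $\one$ form a \emph{chain}. There are at most $\ell N^{\ell-1}$ chains, and oscillations telescope along each of them. Hence
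\begin{equation}\label{eq:chain}
\sum_Q\osc_Qh\le\ell N^{\ell-1}\osc_Ph .
\end{equation}

A \emph{sample from $C$} consists of $n$ independent observations $(\X_i,\Y_i)$ with copula $C$ and arbitrary unknown continuous marginals. Maximal risks and error probabilities are taken over the marginals too. Our procedures use only ranks, so we may assume uniform marginals when analysing them. For lower bounds we use the following standard facts (see \cite[Chapter 2]{Tsy}). If two priors lead to laws of the sample at total variation distance $\delta$, then the two average error probabilities of any test sum to at least $1-\delta$. Total variation is at most the Hellinger distance $H$, where $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Finally, $H^2$ is subadditive over products and satisfies $H^2(p,q)\le\int(p-q)^2/q$.

The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the fixed parameters of the statement being proved, that is, on $\ell$ and, where present, on $M$, $\alpha$ and $\varepsilon$.

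\section{Markov kernels of conditionally increasing copulas}\label{sec:kernels}

The measure $\nu_C$ may be singular, but it cannot concentrate where a monotone function jumps. The argument is related to the use of positive regression dependence in multiple testing (\cite{BY}).

\begin{Lemma}\label{lem:osc}
Let $C\in\Cci$, let $h:\I^\ell\to\I$ be increasing and Borel, and let $s>0$. Then
\[
\int_{\I^\ell}\big(h(\x+s\one)-h(\x-s\one)\big)\dd\nu_C(\x)\le2\ell s .
\]
In particular, $h$ is continuous at $\nu_C$-almost every point, and $\sum_{Q\in\mathcal{D}_{1/N}}\nu_C(Q)\osc_Qh\le2\ell/N$.
\end{Lemma}
\begin{proof}
Let $g:\mathbb{R}^\ell\to\I$ be increasing and Borel. Using a monotone version of the conditional distribution, put $G(t',t)=\E[g(t',X_2,\ldots,X_\ell)\mid X_1=t]$. This function is increasing in $t$. For $0<r\le1$ and the first unit vector $\mathbf{e}_1$ we get
\[
\E g(\X+r\mathbf{e}_1)=\int_0^1G(t+r,t)\dd t\le\int_0^{1-r}G(t+r,t+r)\dd t+r\le\E g(\X)+r .
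\]
The resulting inequality is trivial for $r>1$, and it holds in every coordinate direction. Applying it to translates of $h$ with $r=2s$, once in each direction, proves the first claim. Continuity follows as $s\downarrow0$. For the last claim, note that $\osc_Qh\le h(\x+s\one)-h(\x-s\one)$ if $\x\in Q\in\mathcal{D}_s$.
\end{proof}

\begin{Lemma}\label{lem:measures}
Let $d=\ell+2$ and $C\in\Cci$.
\begin{enumerate}
\item $\Cov(g_1(Y_1),g_2(Y_2)\mid\X)\ge0$ for bounded increasing $g_1,g_2$, and $\Delta(C)=\E\Cov(Y_1,Y_2\mid\X)$.
\item If $F_1^\x,F_2^\x$ are continuous, then $\zeta_1^\x(C)=6\int_\I\max_{s}\,(C^\x(s,t)-st)\dd t$.
\item If $C\in\Cci(M)$, then $6M^{-4}\Delta(C)\le\bar\zeta_1(C)\le12M^4\Delta(C)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Under $K_C(\x,\cdot)$ the law of $Y_2$ given $Y_1$ is monotone. So $g_2(Y_2)$ may be replaced in the covariance by an increasing function of $Y_1$, and two increasing functions of one variable have non-negative covariance. Taking indicators shows that the absolute value in the definition of $\Delta$ can be dropped. Hoeffding's covariance formula then gives (1).

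For the same reason, $s\mapsto C^\x(s,t)-st$ is concave. It vanishes at $0$ and $1$, so its total variation is twice its maximum. This is (2). The maximum lies between the integral of the function and twice that integral. Therefore $\zeta_1^\x(C)$ lies between $6$ and $12$ times
\[
\int_{\I^2}(C^\x(s,t)-st)\dd s\dd t=\int_{\I^2}\big(K_C(\x,[\zero,\y])-F_1^\x(y_1)F_2^\x(y_2)\big)\dd F_1^\x(y_1)\dd F_2^\x(y_2).
\]
For $C\in\Cci(M)$ and almost every $\x$, both $F_j^\x$ have densities in $[M^{-2},M^2]$. This proves (3).
\end{proof}

For the lower bounds we need kernels that change abruptly, while the copula remains conditionally increasing for \emph{every} choice of conditioning coordinates. Let $d=\ell+2$. For $\mathbf{z}=(\x,\y)\in\I^d$ put $\sigma_i=2z_i-1$ and $\tau_j=2y_j-1=\sigma_{\ell+j}$. To a triple $(b,u,v)$ of $C^1$-functions on $\I^\ell$ with $\int b\dd\lambda=1$ we attach
\begin{equation}\label{eq:family}
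p(\x,\y)=b(\x)\big[(1+u(\x)\tau_1)(1+u(\x)\tau_2)+v(\x)\tau_1\tau_2\big].
\end{equation}
We perturb the triple $(b_0,u_0,0)$, where $a>0$ is small and
\[
b_0=1+a\sum_{i<j\le\ell}\sigma_i\sigma_j,\qquad u_0=a\sum_{i\le\ell}\sigma_i .
\]
For $g\in C^1(\I^\ell)$ let $\|g\|_*$ be $\sup|g|$ plus the supremum of the mean values of $|\partial_jg|$. Here $j$ is arbitrary, and the mean is taken over any segment on which one coordinate runs through $[0,t]$ or $[t,1]$ while the others are fixed. The product rule gives $\|gh\|_*\le\|g\|_*\|h\|_*$. Constants in $O(\cdot)$ will not depend on $a$.

\begin{Lemma}\label{lem:family}
Let $\kappa>0$ and $M>1$, and let $a$ be sufficiently small in terms of $\ell,\kappa,M$. Assume that
\begin{itemize}
\item[(A)] $\|b-b_0\|_*+\|u-u_0\|_*+\|v\|_*\le\kappa a^2$,
\item[(B)] $v\ge0$ and $|\partial_iv|\le\frac14\partial_iu$ for $i=1,\ldots,\ell$.
\end{itemize}
Then $p$ is a probability density, its copula $C$ lies in $\Cci(M)$, and
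\begin{equation}\label{eq:values}
\Delta(C)=\frac1{36}\int bv\dd\lambda,\qquad \xi(C)=\frac15\int bu^2\dd\lambda-\frac15\Big(\int bu\dd\lambda\Big)^2 .
\end{equation}
\end{Lemma}
\begin{proof}
By (A),
\[
p=1+a\sum_{i\le\ell,\ i<j\le d}\sigma_i\sigma_j+g_0+g_1(\tau_1+\tau_2)+g_2\tau_1\tau_2,
\]
where $g_0=b-b_0$, $g_1=bu-u_0$ and $g_2=b(u^2+v)$ satisfy $\|g_k\|_*=O(a^2)$. Thus $p$ is a probability density, and both $p$ and its copula density are $1+O(a)$. Let $\Z=(\X,\Y)$ have density $p$. Its marginal distribution functions are increasing homeomorphisms of $\I$, so it suffices to show that $\Z$ is conditionally increasing.

Fix $i\le\ell$, a set $J\not\ni i$, an index $j\in J$ and $t\in(0,1)$. Let $A^-$ denote averaging over $z_i\in[0,t]$ and over all coordinates outside $J\cup\{i\}$. Define $A^+$ in the same way with $[t,1]$. The conditional odds of $\{Z_i>t\}$ given $\Z_J$ are $\frac{1-t}{t}A^+p/A^-p$. We have $A^\pm p=1+O(a)$ and $A^\pm\partial_jp=O(a)$. Since $A^+\sigma_i-A^-\sigma_i=1$, we also have $A^+\partial_jp-A^-\partial_jp=2a+O(a^2)$. Hence
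\[
\partial_j\log(A^+p/A^-p)=2a+O(a^2)>0 .
\]
So every covariate has a monotone kernel given any set of other coordinates. In particular, $\X$ is conditionally increasing.

The law with density $1+\phi\cdot(2y-1)$ increases stochastically with $\phi$. Given $\X_J$, the variable $Y_2$ has such a density with $\phi=\E[u(\X)\mid\X_J]$, which is increasing by (B) and \eqref{eq:comp}. Thus $(\X,Y_2)$ is conditionally increasing. Given $(\X,Y_2)$, the variable $Y_1$ has such a density with
\[
\phi=u+\frac{v\tau_2}{1+u\tau_2}.
\]
This increases in $\tau_2$ because $v\ge0$. Since $|u|,v\le\frac14$, condition (B) gives $\partial_i\phi\ge(1-\frac49-\frac13)\partial_iu\ge0$. By \eqref{eq:comp}, applied to $(\X,Y_2)$, the variable $Y_1$ has a monotone kernel given any set of other coordinates. By symmetry so does $Y_2$.

Given $\X=\x$, the distribution function of $Y_j$ is $y-u(\x)y(1-y)$, and the joint distribution function exceeds the product of the marginals by $v(\x)y_1(1-y_1)y_2(1-y_2)$. Lebesgue measure on the copula scale corresponds to the law of $Y_j$, which has density $1+\tau_j\int bu\dd\lambda$. By symmetry about $\frac12$, the integrals of $y(1-y)$ and $y^2(1-y)^2$ under this law are $\frac16$ and $\frac1{30}$. This proves \eqref{eq:values}.
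\end{proof}

We now fix the ingredients of our examples. Let $\beta:\mathbb{R}^\ell\to\I$ be smooth, supported in $[\frac18,\frac78]^\ell$ and equal to $1$ on $[\frac14,\frac34]^\ell$. For a cube $P$ with lower corner $\x_P$ and side $s$, put $\beta_P(\x)=\beta((\x-\x_P)/s)$. Then $\beta_P=1$ on the concentric cube $P^\circ$ of side $s/2$. Let $S:\mathbb{R}\to\I$ be smooth, with $S=0$ on $(-\infty,-2\ell]$, $S=1$ on $[2\ell,\infty)$ and $S'>0$ in between.

If $\Psi\in C^1(\I^\ell)$ satisfies $0<\partial_j\Psi\le3\partial_i\Psi$ for all $i,j$, then for small $a$
\begin{equation}\label{eq:step}
u=u_0+a^2\beta\,S(\Psi)\quad\text{satisfies}\quad\|u-u_0\|_*=O(a^2)\ \text{ and }\ \partial_iu>0,
\end{equation}
uniformly in $\Psi$. Indeed, $0\le\partial_j(S\circ\Psi)\le3\partial_i(S\circ\Psi)$, and the right side has integral at most $3$ along any line in direction $i$. Moreover, a segment in the definition of $\|\cdot\|_*$ that meets the support of $\beta$ has length at least $\frac18$. Finally, $\partial_iu\ge2a-a^2\sup|\partial_i\beta|$.

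For $\ell\ge3$ and a small negative power $w$ of $2$, put
\[
L(\x)=\sum_{i=1}^\ell x_i-\frac{\ell(1+w)}2 .
\]
Let $\mathcal{A}_w$ consist of the cubes of $\mathcal{D}_w$ that lie in $[\frac14,\frac34]^\ell$ and have their centre on $\{L=0\}$. Then $\#\mathcal{A}_w\asymp w^{1-\ell}$, and every axis-parallel line meets at most one of these cubes.

In every application of Lemma \ref{lem:family} the constant $\kappa$ depends only on $\ell$. So $a$ can be fixed in terms of $\ell$ and $M$.

\section{Convergence in $\Cci$}\label{sec:conv}

The laws $\nu_A$ and $\nu_B$ may be mutually singular, and then arbitrary versions of $K_A$ and $K_B$ cannot be compared (see \cite[Section 4]{Kasper}). The next theorem shows that monotone versions can be.

\begin{theorem}\label{th:conv}
Let $1\le\ell<d$ and $A,B,C,C_1,C_2,\ldots\in\Cci$, with kernels chosen as in Section \ref{sec:not}.
\begin{enumerate}
\item For every $\y\in\I^{d-\ell}$,
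\[
\int_{\I^\ell}\big|K_A(\x,[\zero,\y])-K_B(\x,[\zero,\y])\big|\dd\nu_A(\x)\lesssim d_\infty(A,B)^{1/(\ell+1)} .
\]
If $d=\ell+2$, the same bound holds for $|\Delta(A)-\Delta(B)|$ and $|\xi(A)-\xi(B)|$.
\item If $C_n\to C$ uniformly, then $K_{C_n}(\x,\cdot)\to K_C(\x,\cdot)$ weakly for $\nu_C$-almost every $\x$. At every such $\x$ where these distributions have continuous marginals, $C_n^\x\to C^\x$ uniformly and, if $d=\ell+2$, also $\zeta_1^\x(C_n)\to\zeta_1^\x(C)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $\y$ and write $h_A=1-K_A(\cdot,[\zero,\y])$, which is increasing. Let $m_A(Q)$ be the $\nu_A$-average of $h_A$ over a cube $Q$. If $\nu_A(Q)=0$, let it be any value of $h_A$ on $Q$. Both $\nu_A(Q)$ and $\nu_A(Q)m_A(Q)$ are signed sums of at most $2^{\ell+1}$ values of $A$.

(1) Put $\delta=d_\infty(A,B)$. For $Q\in\mathcal{D}_{1/N}$,
\[
\nu_A(Q)|m_A(Q)-m_B(Q)|\le|\nu_A(Q)m_A(Q)-\nu_B(Q)m_B(Q)|+|\nu_A(Q)-\nu_B(Q)|\lesssim\delta .
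\]
On $Q$ we have $|h_A-h_B|\le\osc_Qh_A+\osc_Qh_B+|m_A(Q)-m_B(Q)|$. Lemma \ref{lem:osc} applies to both functions with the measure $\nu_A$. Therefore
\[
\int|h_A-h_B|\dd\nu_A\lesssim N^{-1}+N^\ell\delta .
\]
Take $N=\lceil\delta^{-1/(\ell+1)}\rceil$, or let $N\to\infty$ if $\delta=0$.

For fixed $\y$, the integrand $g_B(\x)$ in the definition of $\Delta(B)$ is a bounded Lipschitz function of three functions of the type $h_B$. The same holds, with one such function, in the second formula for $\xi(B)$. So $\int|g_A-g_B|\dd\nu_A$ obeys the bound just proved. Replacing $g_B$ by one of its values on each $Q$ and using Lemma \ref{lem:osc} for $\nu_A$ and $\nu_B$ gives $|\int g_B\dd(\nu_A-\nu_B)|\lesssim N^{-1}+N^\ell\delta$ as well. Now integrate over $\y$.

(2) The functions $\overline h=\limsup_nh_{C_n}$ and $\underline h=\liminf_nh_{C_n}$ are increasing and Borel. By Lemma \ref{lem:osc}, $\nu_C$-almost every $\x$ is a continuity point of $h_C$, $\overline h$ and $\underline h$. Almost every $\x$ also lies in no dyadic cube of $\nu_C$-measure zero. Fix such a point and a dyadic cube $Q\ni\x$ of side $s$. Then $m_{C_n}(Q)\to m_C(Q)$, and
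\[
h_{C_n}(\x-s\one)\le m_{C_n}(Q)\le h_{C_n}(\x+s\one),
\]
with the same inequalities for $C$. Hence $\overline h(\x-s\one)\le h_C(\x+s\one)$ and $\underline h(\x+s\one)\ge h_C(\x-s\one)$. Letting $s\to0$ gives $h_{C_n}(\x)\to h_C(\x)$. Doing this for all rational $\y$ proves weak convergence.

If the marginals are continuous, then the joint and marginal distribution functions converge everywhere. Since copulas are uniformly Lipschitz, Sklar's identity gives $C_n^\x\to C^\x$ uniformly. The last claim follows from Lemma \ref{lem:measures}(2).
\end{proof}

\begin{Rem}
The exponent in the bound for the kernels is optimal already for $d=\ell+1$. Apply Lemma \ref{lem:family} to $(b_0,u_0,0)$ and to $(b_0,u,0)$, where
\[
u=u_0+a^2s^{\ell+1}b_0^{-1}\sum_{Q\in\mathcal{D}_s}\partial_1\cdots\partial_\ell\beta_Q ,
\]
and discard $Y_2$. Both resulting laws have uniform marginals. Their distribution functions differ by at most $s^{\ell+1}$, while the integral in (1) is of order $s$ at $y=\frac12$.
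\end{Rem}

\section{Estimating conditional dependence}\label{sec:est}

From now on $d=\ell+2$. Put $\ell'=\max(2,\ell)$.

\begin{theorem}\label{th:est}
Let $\Phi$ be $\Delta$ or $\xi$.
\begin{enumerate}
\item There is an estimator $\hat\Phi_n$, depending only on the ranks, such that $\E|\hat\Phi_n-\Phi(C)|\lesssim n^{-1/\ell'}$ for all $C\in\Cci$.
\item Let $M>1$ and $\varepsilon>0$. For all large $n$, the maximal mean absolute error of any estimator of $\Phi$ over $\Cci(M)$ is $\gtrsim n^{-1/2}$. If $\ell\ge3$, it is also $\gtrsim n^{-1/\ell-\varepsilon}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (1)]
We may assume that $n$ is large and even. Let $(\hat\X_i,\hat\Y_i)$ be the ranks divided by $n$, and choose $s=2^{-J}$ with $n^{-1/\ell'}\le s<2n^{-1/\ell'}$. Using only the $\hat\X_i$, list the observations so that those in any dyadic cube of side at least $s$ are consecutive. A depth-first traversal of the dyadic tree does this. Pair the first with the second, the third with the fourth, and so on. Summing over these pairs $\{i,k\}$, define
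\[
\hat\Delta_n=\frac1n\sum_{\{i,k\}}(\hat Y_{i1}-\hat Y_{k1})(\hat Y_{i2}-\hat Y_{k2}),\qquad
\hat\xi_n=1-\frac6n\sum_{\{i,k\}}|\hat Y_{i1}-\hat Y_{k1}| .
\]
By the Dvoretzky--Kiefer--Wolfowitz inequality, replacing $\hat\Y_i$ by $\Y_i$ changes these by $\lesssim n^{-1/2}$ in mean. After this replacement the summands are bounded and, given the covariates, independent. Passing to their conditional means therefore costs another $\lesssim n^{-1/2}$.

Put $f_j(\x)=\E[Y_j\mid\X=\x]$, $\gamma(\x)=\Cov(Y_1,Y_2\mid\X=\x)$ and $\tilde\gamma(\x)=\int F_1^\x(1-F_1^\x)\dd\lambda$. The conditional means of the two kinds of summands are
\[
\gamma(\X_i)+\gamma(\X_k)+\prod_{j=1}^2\big(f_j(\X_i)-f_j(\X_k)\big)
\quad\text{and}\quad
\tilde\gamma(\X_i)+\tilde\gamma(\X_k)+\int_\I\big(F_1^{\X_i}-F_1^{\X_k}\big)^2\dd\lambda .
\]
The terms with $\gamma$ and $\tilde\gamma$ add up to sample means. These produce $\Delta(C)$, by Lemma \ref{lem:measures}(1), and $\xi(C)$, with mean error $\lesssim n^{-1/2}$. Since the kernel is monotone, in both cases the last term is at most
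\[
e_{ik}=f_1(\X_i\vee\X_k)-f_1(\X_i\wedge\X_k)
\]
in absolute value. It remains to show that $\E\sum e_{ik}\lesssim ns$.

First consider pairs for which $\hat\X_i$ and $\hat\X_k$ lie in different cubes of $\mathcal{D}_s$. Assign each of them to the smallest dyadic cube containing both points. A cube receives fewer than $2^\ell$ pairs, since each of them marks a passage in the list from one of its children to another. On the original scale, $\mathcal{D}_{2^{-j}}$ corresponds to a grid of order $2^j$ cut at order statistics. By \eqref{eq:chain}, these pairs contribute at most
\[
2^\ell\sum_{j<J}\ell\,2^{j(\ell-1)}\lesssim s^{1-\ell'}\le ns .
\]

In the other pairs the ranks of each covariate differ by less than $ns$. By Chernoff's bound, outside an event of probability at most $\ell s^{-1}e^{-ns/4}\lesssim s$, every dyadic interval of length $2s$ contains more than $ns$ values of every covariate. In that case $\|\X_i-\X_k\|_\infty\le4s$, so $e_{ik}\le f_1(\X_i+4s\one)-f_1(\X_i-4s\one)$. By Lemma \ref{lem:osc}, the sum of these bounds over all $i$ has mean at most $8\ell ns$. On the exceptional event we use $\sum e_{ik}\le n$.
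\end{proof}

\begin{proof}[Proof of (2)]
For $\delta=c\,n^{-1/2}$ and large $n$, Lemma \ref{lem:family} applies to the triples
\begin{equation}\label{eq:twopoint}
(b_0,u_0,0)\qquad\text{and}\qquad(b_0,(1+\delta)u_0,\delta).
\end{equation}
The two laws of the sample have Hellinger distance $\lesssim c$, while $\Delta$ and $\xi$ differ by $\gtrsim\delta$. Choosing $c$ small proves the first bound.

Let $\ell\ge3$ and $w\asymp n^{-1/\ell-\varepsilon}$, with $n$ so large that $w\le a$. Put $u_*=u_0+a^2\beta S(L/w)$ and $e_P=w\,\partial_1\beta_P$, so that $\int e_P\dd\lambda=0$. For $t=(t_P)\in\I^{\mathcal{A}_w}$ define
\[
b_{(t)}=b_0+a^2\sum_{P\in\mathcal{A}_w}t_Pe_P,\qquad\theta=b_0/b_{(t)},\qquad u=\theta u_*,\qquad v=\theta(u_*^2+a^2)-u^2 .
\]
The density \eqref{eq:family} of the triple $(b_{(t)},u,v)$ is
\[
p_t=b_{(t)}+b_0u_*(\tau_1+\tau_2)+b_0(u_*^2+a^2)\tau_1\tau_2,
\]
which is affine in $t$.

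Each axis-parallel line meets at most one $P$, so $\|b_{(t)}-b_0\|_*$ and $\|\theta-1\|_*$ are $O(a^2)$. Together with \eqref{eq:step} this gives (A). Outside the cubes of $\mathcal{A}_w$ we have $u=u_*$ and $v=a^2$, so (B) holds there. On $P\in\mathcal{A}_w$ we have $\beta=1$, $|L|\le\ell w/2$ and $0\le u_0\le2\ell aw$. Thus $u_*/a^2$ and $w\,\partial_iu_*/a^2$ lie between two positive constants depending only on $\ell$. Moreover, $\theta=1+O(a^2)$ and $\partial_i\theta=O(a^2/w)$. Hence
\[
\partial_iu=\partial_iu_*+O(a^4/w),\qquad v=a^2+O(a^4),\qquad\partial_iv=O(a^4/w),
\]
and (B) holds on $P$ too.

By \eqref{eq:values}, both $-36\Delta$ and $5\xi$ are equal, up to additive constants not depending on $t$, to
\[
\sum_{P\in\mathcal{A}_w}I_P(t_P),\qquad\text{where}\quad I_P(r)=\int_P\frac{b_0^2u_*^2}{b_0+a^2re_P}\dd\lambda .
\]
Fix an even integer $q$ with $q\ell\varepsilon>(\ell-1)(1/\ell+\varepsilon)$. For $r\in\I$,
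\[
I_P^{(q)}(r)=q!\,a^{2q}\int_P\frac{b_0^2u_*^2e_P^q}{(b_0+a^2re_P)^{q+1}}\dd\lambda\gtrsim w^\ell .
\]
Let $\pi_0$ and $\pi_1$ put mass $2^{1-q}\binom qj$ at $j/q$ for the even and the odd $j\in\{0,\ldots,q\}$, respectively. By the mean value theorem for finite differences, every smooth $g$ satisfies $\int g\dd(\pi_0-\pi_1)=2^{1-q}q^{-q}g^{(q)}(r)$ for some $r\in\I$. In particular, $\pi_0$ and $\pi_1$ have the same moments of order less than $q$.

Draw the $t_P$ independently, either all from $\pi_0$ or all from $\pi_1$. The two prior means of $\Phi$ differ by some $D\gtrsim w^{1-\ell}w^\ell=w$. The prior variances are $\lesssim w^{\ell+1}=o(D^2)$. Since $p_t$ is affine in $t$, the two mixture densities of the sample agree wherever each $P\in\mathcal{A}_w$ contains fewer than $q$ covariate vectors. The complementary event has probability $\lesssim w^{1-\ell}(nw^\ell)^q$, which tends to $0$ by the choice of $q$.

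Given an estimator, decide for the prior whose mean is closer to it. The error probabilities of this test sum to at least $1-o(1)$. So under one of the priors the estimator misses $\Phi$ by at least $D/4$ with probability at least $\frac12-o(1)$.
\end{proof}

\section{Testing conditional independence}\label{sec:test}

Comparing $\hat\Delta_n$ with a threshold gives a test that is valid on all of $\Cci$ and detects values of $\Delta$ of order $n^{-1/\ell'}$. For $\ell\ge3$ and under density bounds, much smaller values can be detected. Recall the rate $r_n$ from \eqref{eq:rate}.

\begin{theorem}\label{th:test}
Let $\ell\ge1$, $d=\ell+2$, $M>1$ and $\alpha\in(0,\frac12)$. Given a sample of size $n$ from $C\in\Cci(M)$, consider the hypotheses
\[
H_0:\ \bar\zeta_1(C)=0\qquad\text{and}\qquad H_1(\rho):\ \bar\zeta_1(C)\ge\rho .
\]
There are constants $0<c_0<c_1$, depending only on $\ell,M,\alpha$, such that for all large $n$:
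\begin{enumerate}
\item some rank test of $H_0$ against $H_1(c_1r_n)$ has both maximal error probabilities at most $\alpha$;
\item no test of $H_0$ against $H_1(c_0r_n)$ has both maximal error probabilities at most $\alpha$.
\end{enumerate}
The same holds with $\Delta$ in place of $\bar\zeta_1$. For $\Delta$, part (1) holds on the larger class of all $C\in\Cci$ for which $\nu_C$ has a density with values in $[1/M,M]$.
\end{theorem}

By Lemma \ref{lem:measures}(3) it suffices to treat $\Delta$. The test rests on two lemmas, for which we use the following setting:
\begin{itemize}
\item[(S)] The law $\nu$ of $\X$ has a density on $\I^\ell$ with values in $[1/M,M]$, the variables $V_1,V_2$ take values in $\I$, and the functions $f_j(\x)=\E[V_j\mid\X=\x]$ are increasing.
\end{itemize}
Put $W=(V_1+V_2)/2$ and $h=(f_1+f_2)/2$. The regular grid $\mathcal{D}_w$ achieves $\sum\lambda(P)(\osc_Ph)^2\le\ell w$ with $w^{-\ell}$ cubes. The first lemma uses the data to achieve the same order with about $w^{1-\ell}$ cubes.

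\begin{Lemma}\label{lem:tree}
Assume (S) and $\ell\ge3$. Let $n\ge2^\ell$, and let $w=2^{-J}$ satisfy $1\le nw^\ell<2^\ell$. From $n$ independent copies of $(\X,W)$, with $\X$ observed only through the cube of $\mathcal{D}_w$ containing it, one can construct a partition $\mathcal{P}$ of $\I^\ell$ into dyadic cubes of side at least $w$ such that
\[
\E\,\#\mathcal{P}\lesssim w^{1-\ell}\qquad\text{and}\qquad\E\sum_{P\in\mathcal{P}}\lambda(P)(\osc_Ph)^2\lesssim w .
\]
\end{Lemma}
\begin{proof}
A dyadic cube of side $2^kw$ is said to have \emph{level} $k$. Put $\delta_k=2^{-5k/4}$. Call a cube $P$ \emph{inner} if it has both a predecessor $P^-$ and a successor $P^+$ in its chain. For inner $P$ let
\[
D_P=\E[W\mid\X\in P^+]-\E[W\mid\X\in P^-].
\]
Monotonicity gives $\osc_Ph\le D_P\le1$. Along a chain the $D_P$ telescope to at most $2$, so
\begin{equation}\label{eq:sumD}
\sum_{P\text{ inner, of level }k}D_P\le2\ell(2^kw)^{1-\ell}.
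\end{equation}
The same number bounds the count of cubes of level $k$ that are not inner.

If $P^+$ and $P^-$ both contain observations, let $\hat D_P$ be the corresponding difference of sample means. A cube of level $k\ge1$ is \emph{accepted} if it is inner, $\hat D_P$ is defined and $\hat D_P\le\delta_k$. Starting from $\I^\ell$, split every cube of level at least $1$ that is not accepted into its $2^\ell$ children, and continue with these. Let $\mathcal{P}$ be the final partition.

For an inner cube of level $k$, let $E_P$ be the event that $\hat D_P$ is undefined or that $|\hat D_P-D_P|>\delta_k/2$. Let $n^\pm$ be the number of observations in $P^\pm$. It is binomial with mean at least $2^{k\ell}/M$. Conditioning on $n^\pm$ and using Hoeffding's inequality gives
\[
\mathbb{P}(E_P)\le\sum_\pm2\,\E\exp(-n^\pm\delta_k^2/8)\le4\exp\Big(-\frac{2^{k\ell}\delta_k^2}{16M}\Big)\le4\exp\Big(-\frac{2^{k/2}}{16M}\Big)=:p_k .
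\]

Call a cube of level $k\ge1$ \emph{steep} if it is not inner or if $D_P>\delta_k/2$. This notion does not depend on the data. By \eqref{eq:sumD} and $\ell\ge3$, the total number of steep cubes is
\[
\lesssim\sum_{k\ge1}(2^kw)^{1-\ell}\delta_k^{-1}\le w^{1-\ell}\sum_{k\ge1}2^{-3k/4}\lesssim w^{1-\ell}.
\]
The cube $\I^\ell$ is steep, and all ancestors of a split cube are split. So every split cube is either steep or contained in a split cube $P'$ that is not steep but has a steep parent. Such a cube $P'$, of level $k$, is split only on $E_{P'}$, and it contains at most $2^{k\ell}$ cubes of level at least $1$. The expected number of split cubes is therefore
\[
\lesssim w^{1-\ell}\Big(1+2^\ell\sup_k2^{k\ell}p_k\Big)\lesssim w^{1-\ell}.
\]
Every member of $\mathcal{P}$ is a child of a split cube, so the first bound follows.

By \eqref{eq:chain}, the cubes of level $0$ contribute at most $\ell w$ to the second sum. A cube $P\in\mathcal{P}$ of level $k\ge1$ is accepted. Hence either $D_P\le2\delta_k$ or $E_P$ occurs, and so $(\osc_Ph)^2\le(2\delta_k+1_{E_P})D_P$. By \eqref{eq:sumD}, the expected contribution of these cubes is at most
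\[
\sum_{k\ge1}(2\delta_k+p_k)\,2\ell\,2^kw\lesssim w .\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:stat}
Assume (S) and $\gamma(\X):=\Cov(V_1,V_2\mid\X)\ge0$, and let $n\ge2^\ell$. There are a power of two $N\lesssim\sqrt n$, depending only on $n$ and $\ell$, and a statistic $T$ of $2n$ independent observations, using the covariates only through the cubes of $\mathcal{D}_{1/N}$ containing them, such that
\[
T=\Gamma+R,\qquad M^{-1}\,\E\gamma(\X)\le\Gamma\le M\,\E\gamma(\X),\qquad\E|R|\lesssim r_n .
\]
\end{Lemma}
\begin{proof}
We first construct, from the first $n$ observations, a partition $\mathcal{Q}$ with
\begin{equation}\label{eq:Q}
\E\sum_{Q\in\mathcal{Q}}\lambda(Q)(\osc_Qh)^2\lesssim r_n\qquad\text{and}\qquad\E\,\#\mathcal{Q}\lesssim n^2r_n^2 .
\end{equation}
For $\ell\le2$ take $\mathcal{Q}=\mathcal{D}_{1/N}$ with $N\asymp\sqrt n$ and use \eqref{eq:chain}. For $\ell\ge3$ take $w$ and $\mathcal{P}$ from Lemma \ref{lem:tree}, and choose a power of two $m\asymp w^{-(\ell-1)/(\ell+2)}$. Then
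\[
w/m\asymp r_n\qquad\text{and}\qquad m^\ell w^{1-\ell}\asymp w^{-2\ell}(w/m)^2\asymp n^2r_n^2 .
\]
Put $N=m/w$, and obtain $\mathcal{Q}$ by cutting every $P\in\mathcal{P}$ into $m^\ell$ congruent cubes. By \eqref{eq:chain},
\[
\sum_{Q\subset P}\lambda(Q)(\osc_Qh)^2\le\frac\ell m\,\lambda(P)(\osc_Ph)^2 .
\]
So Lemma \ref{lem:tree} yields \eqref{eq:Q}.

From the other $n$ observations form
\[
T=\frac1{n(n-1)}\sum_{i\ne k}\sum_{Q\in\mathcal{Q}}\frac{1_Q(\X_i)1_Q(\X_k)}{2\lambda(Q)}\,(V_{i1}-V_{k1})(V_{i2}-V_{k2}).
\]
The law of total covariance gives
\[
\E[T\mid\mathcal{Q}]=\sum_Q\frac{\nu(Q)}{\lambda(Q)}\int_Q\gamma\dd\nu+\sum_Q\frac{\nu(Q)^2}{\lambda(Q)}\Cov\big(f_1(\X),f_2(\X)\mid\X\in Q\big).
\]
Let $\Gamma$ be the first sum. It satisfies the stated bounds because $\gamma\ge0$. Each covariance in the second sum is at most $\osc_Qf_1\cdot\osc_Qf_2\le(\osc_Qh)^2$ in absolute value. By \eqref{eq:Q}, that sum has mean absolute value $\lesssim r_n$.

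Given $\mathcal{Q}$, the statistic $T$ is a U-statistic of order two. The first projection of its kernel is bounded by $M/2$, and the kernel has second moment at most $M^2\#\mathcal{Q}/4$. Hoeffding's variance formula gives
\[
\Var(T\mid\mathcal{Q})\le M^2\big(n^{-1}+n^{-2}\#\mathcal{Q}\big).
\]
By \eqref{eq:Q}, the mean of the right side is $\lesssim r_n^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:test}(1)]
Since $r_{3n}\asymp r_n$, we may assume that there are $3n$ observations. We use the first $n$ to deal with the marginals. Take $N$ from Lemma \ref{lem:stat}, and cut the $i$-th covariate axis at the order statistics of rank $\lfloor kn/N\rfloor$, $0<k<N$. Let $\Lambda_i:\I\to\I$ be the increasing piecewise linear bijection sending these points to $k/N$.

Each of the resulting intervals has the length distribution of a uniform order statistic whose rank is within $2$ of $n/N$. Since $N\lesssim\sqrt n$, Chernoff's bound shows that all these lengths lie in $[\frac1{2N},\frac2N]$ with probability tending to $1$, uniformly in $C$. We condition on the first $n$ observations and work on this event.

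Let $\hat G_1,\hat G_2$ be the empirical distribution functions of the responses in the first part. Transform the other observations to
\[
\tilde\X=(\Lambda_1(X_1),\ldots,\Lambda_\ell(X_\ell)),\qquad V_j=\hat G_j(Y_j).
\]
They satisfy (S) with $M'=2^\ell M$ in place of $M$, and $\gamma\ge0$ by Lemma \ref{lem:measures}(1). The values $V_j$ and the cube of $\mathcal{D}_{1/N}$ containing $\tilde\X$ are determined by the ranks. So the statistic $T=\Gamma+R$ of Lemma \ref{lem:stat} is a rank statistic.

If $\Delta(C)=0$, then $\gamma=0$ almost everywhere and $T=R$. In general, Lemma \ref{lem:measures}(1) gives
\[
M'\,\Gamma\ge\Delta(C)-\sum_{j=1}^2\sup_{y\in\I}|\hat G_j(y)-y| ,
\]
and the last sum has mean $\lesssim n^{-1/2}\le r_n$. Reject $H_0$ if $T>c\,r_n$. By Markov's inequality, both error probabilities are at most $\alpha$ for large $n$ if first $c$ and then $c_1$ are chosen large enough.
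\end{proof}

\begin{proof}[Proof of Theorem \ref{th:test}(2)]
For $\ell\le2$ use the two triples \eqref{eq:twopoint}. Let $\ell\ge3$, choose $w$ with $2^{-\ell}<nw^\ell\le1$, let $m\ge4$ be a power of two to be fixed below, and put $s=w/m$.

\emph{The hypotheses.} Let $\mathcal{B}$ consist of the cubes of $\mathcal{D}_s$ that lie in $P^\circ$ for some $P\in\mathcal{A}_w$. Fix $\eta\in(0,\frac18]$ with $\eta\sup|\partial_i\beta|\le\frac14$ for all $i$. For $t\in\I^{\mathcal{A}_w}$ and $\omega\in\{-1,1\}^{\mathcal{B}}$ define
\[
L_t=L-\eta w\sum_{P\in\mathcal{A}_w}t_P\beta_P,\qquad
u_{t,\omega}=u_0+a^2\beta\,S\Big(\frac{L_t}s+\eta\sum_{Q\in\mathcal{B}}\omega_Q\beta_Q\Big).
\]
Thus $u_{t,\omega}$ has a step of width about $s$, which $t$ displaces at scale $w$ and $\omega$ roughens at scale $s$. All partial derivatives of the argument of $S$ lie in $[\frac1{2s},\frac3{2s}]$. By \eqref{eq:step} and Lemma \ref{lem:family}, the triple $(b_0,u_{t,\omega},0)$ defines a density $p_{t,\omega}$ whose copula lies in $\Cci(M)$ and satisfies $H_0$.

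Let the $\omega_Q$ be independent fair signs and put $\bar p_t=\E_\omega p_{t,\omega}$. Write $u_\pm$ for $u_{t,\omega}$ with all signs equal to $\pm1$. At each point $p_{t,\omega}$ depends on at most one sign. Hence $\bar p_t$ is the density of the triple $(b_0,u,v)$ with
\[
u=\tfrac12(u_++u_-),\qquad v=\tfrac14(u_+-u_-)^2 .
\]
Condition (A) follows from \eqref{eq:step}. Since $|u_+-u_-|\le a^2$ and $\partial_iu_\pm>0$, we have $|\partial_iv|\le a^2\partial_iu$, which gives (B). So the copula $\bar C_t$ of $\bar p_t$ lies in $\Cci(M)$.

\emph{Separation.} Let $P\in\mathcal{A}_w$ have centre $\mathbf{c}$. On $P^\circ$ we have $L_t(\x)=\sum_i(x_i-c_i)-\eta wt_P$. So every line in the first coordinate direction with $\sum_{i\ge2}|x_i-c_i|\le w/16$ contains a zero of $L_t$ in the interior of $P^\circ$. It follows that $\gtrsim m^{\ell-1}$ cubes $Q\in\mathcal{B}$ inside $P$ contain a zero of $L_t$. On such a cube $|L_t|\le\ell s$, and hence on $Q^\circ$
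\[
u_+-u_-=a^2\big(S(L_t/s+\eta)-S(L_t/s-\eta)\big)\gtrsim1 .
\]
By \eqref{eq:values}, for every $t$,
\begin{equation}\label{eq:sep}
\Delta(\bar C_t)\gtrsim w^{1-\ell}m^{\ell-1}s^\ell=s .
\end{equation}

\emph{Distance of the mixtures.} Let the $t_P$ be uniform on $\I$, independent of each other and of $\omega$. We compare
\[
\mathbb{P}_0=\E_{t,\omega}\,p_{t,\omega}^{\otimes n}\qquad\text{and}\qquad\mathbb{P}_1=\E_t\,\bar p_t^{\,\otimes n}.
\]
Under both, the covariate vectors are independent with density $b_0$. Condition on them. The groups of responses belonging to different $P\in\mathcal{A}_w$ are then independent of each other and of the remaining responses, and the remaining responses have the same law under $\mathbb{P}_0$ and $\mathbb{P}_1$.

Suppose $P$ contains the covariate vectors $\x_1,\ldots,\x_k$, and let $Z$ be the number of pairs among them that share a cube of $\mathcal{B}$. Put $g_i=p_{t,\omega}(\x_i,\y_i)/b_0(\x_i)\in[\frac12,2]$. The conditional densities of these $k$ responses under the two mixtures are
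\[
G_0=\E_t\E_\omega\prod_{i\le k}g_i\qquad\text{and}\qquad G_1=\E_t\prod_{i\le k}\E_\omega g_i .
\]
The factor $g_i$ depends on $\omega$ only if $\x_i$ lies in some $Q\in\mathcal{B}$ and $|L_t(\x_i)|<3\ell s$, and then only through $\omega_Q$. So for fixed $t$ the two integrands agree unless this inequality holds at both points of one of the $Z$ pairs. For $\x_i\in P^\circ$ the value $L_t(\x_i)$ is uniform on an interval of length $\eta w$. The inequality therefore has probability at most $6\ell/(\eta m)$. It follows that $|G_0-G_1|\lesssim2^kZ/m$. Since $G_1\ge2^{-k}$,
\[
H^2(G_0,G_1)\lesssim8^kZ^2m^{-2}.
\]
Given $k$, a fixed pair shares a cube with probability $\lesssim m^{-\ell}$. As $Z\le k^2$, this gives $\E[Z^2\mid k]\lesssim k^4m^{-\ell}$. The count $k$ is binomial with mean at most $2$, so $\E[8^kk^4]\lesssim1$. Summing over $P$ and averaging over the covariates yields
\[
H^2(\mathbb{P}_0,\mathbb{P}_1)\lesssim w^{1-\ell}m^{-\ell-2}.
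\]

We can thus choose $m\asymp w^{-(\ell-1)/(\ell+2)}$ such that $H(\mathbb{P}_0,\mathbb{P}_1)<1-2\alpha$. Then the maximal error probabilities of any test of the $p_{t,\omega}$ against the $\bar p_t$ sum to more than $2\alpha$. By \eqref{eq:sep}, these alternatives satisfy $\Delta(\bar C_t)\gtrsim w/m\asymp r_n$.
\end{proof}

\begin{Rem}
The gap between Theorems \ref{th:est} and \ref{th:test} comes from not knowing the law of the covariates. Suppose this law is known and $\nu_C$ has a density with values in $[1/M,M]$. Then the covariates can be transformed by their true marginals, and $\lambda(Q)$ can be replaced by $\nu_C(Q)$ in $T$. The proof of Lemma \ref{lem:stat} now gives $\Gamma=\E\gamma(\X)$, so that $\E|T-\Delta(C)|\lesssim r_n$. In the worst case over such laws this rate is optimal, because all hypotheses in the proof of Theorem \ref{th:test}(2) have the same covariate density $b_0$.
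\end{Rem}

\begin{Rem}
For $\ell\le2$, our results show that $n^{-1/2}$ is the minimax testing rate for $\Delta$ on the whole class $\Cci$. For $\ell\ge3$ and without density bounds, they only place this rate between $r_n$ and $n^{-1/\ell}$. We have also not determined the subpolynomial factor left open by Theorem \ref{th:est}, nor the optimal rate for estimating $\bar\zeta_1$ itself.
\end{Rem}

\end{document}
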